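# Efficient Learning in the One-Sided-Feedback Model Without the Side Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Gong and Simchi-Levi introduced a class of episodic MDPs with monotone transitions and concave optimal values, modeled on inventory control. For this class they obtained $\tilde O(H^3\sqrt T)$ regret, with no polynomial dependence on the numbers of states and actions, by using one-sided feedback: playing an action reveals the outcome of every smaller action. Here $H$ is the episode length and $T$ is the total number of steps. We ask whether this feedback is needed, and show that it is not. Under the same structural assumptions, a polynomial-time algorithm, *Learning from Below (LFB)*, has regret $\tilde O(H^{5/2}\sqrt T)$ with ordinary bandit feedback. The bound holds even if the learner sees only its feasible sets and one reward bit per episode. It allows continuous states and actions and adversarial initial states, and it needs no Lipschitz condition. In the one-bit setting it is optimal up to a factor of $H$ and logarithms.

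## 1 Introduction

The one-sided-feedback model of Gong and Simchi-Levi [1] makes two kinds of assumptions. The first concerns information: the learner observes what would have happened under every action below its own. The second concerns structure: the state only imposes a lower limit on the action, a higher action leads to a higher limit at the next stage, and the optimal value functions are concave. Their algorithm, Half-Q-Learning (HQL), uses both to obtain regret that does not grow polynomially with the size of the MDP. This paper asks which of the two is responsible.

**Motivation.** In inventory control, side observations come from knowing how the system works. A retailer can compute the outcome of a smaller order because it knows its cost function, knows that leftovers keep, and knows that demand does not react to the stock on display. If any of this knowledge fails, the side observations disappear, while monotonicity and concavity often survive (Section 6). We show that the structure alone gives $\mathrm{poly}(H)\sqrt T$ regret up to logarithms. Side observations can therefore improve the minimax regret of this class only by logarithms and a power of $H$.

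For $H=1$ and a fixed feasible set, this is one-dimensional convex bandit optimization. For larger $H$ there are three further obstacles.

- Only the *optimal* Q-function is concave. The learner samples the Q-function of its own policy, which can have arbitrarily many local maxima.
- A high action hides later decisions, because it makes their low actions infeasible. The adversarial initial state can do the same.
- An argument that loses a constant factor at each stage gives a bound exponential in $H$.

### 1.1 Prior Work

Table 1 compares our bound with those stated in [1] for HQL and its full-feedback variant FQL. General bandit-feedback guarantees depend polynomially on the number of state-action pairs [2] or of their aggregates [3]. After discretizing an inventory problem, they give rates of $T^{3/4}$ and $T^{2/3}$, respectively [1, Appendix D]. We know of no earlier bandit-feedback bound for this class that is of order $\sqrt T$ and free of polynomial dependence on the number of actions.

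**Table 1.** Guarantees for $S$ states, $A$ actions and $K=T/H$ episodes. Here $N\le\min\{A,2K\}$.

| Algorithm | Feedback | Regret | Time | Space |
|---|---|---|---|---|
| Q-learning with Bernstein bonus [2] | bandit | $\tilde O(\sqrt{H^3SAT})$ | $O(T)$ | $O(SAH)$ |
| FQL [1] | full | $\tilde O(\sqrt{H^4T})$ | $O(SAT)$ | $O(SAH)$ |
| HQL [1] | one-sided | $\tilde O(\sqrt{H^6T})$ | $O(SAT)$ | $O(SAH)$ |
| **LFB** | **bandit or one-bit** | $\tilde O(\sqrt{H^5T})$ | $\tilde O(T+KN)$ | $O(HN)$ |

Other work on such models keeps the side observations. Examples are reinforcement learning with feedback graphs [4] and private learning with multidimensional one-sided feedback [5]. For the classical lost-sales model, Han, Fan, Zhang and Zhou [6] obtain the optimal rate $\tilde\Theta(\sqrt{HT})$, at a fixed cost and demand scale. They use censored demand observations and the known form of the costs and dynamics. Our result does not improve that rate. It applies to a larger class with less information.

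Convex bandits in one dimension have $\tilde O(\sqrt T)$ regret [7, 8]. Agrawal and Jia [9] and Wan et al. [10] apply convex bandit methods to a *single* base-stock level, in which the total cost is convex. Closest in spirit to our work are the bandit algorithms for prophet inequalities [11] and sequential posted pricing [12]. They learn one threshold per stage with $\mathrm{poly}(H)\sqrt T$ regret, and [12] uses concavity on only one side of the peak. Those problems have one live state per stage, whereas ours have a continuum with unknown transitions.

We borrow three ideas. Training each stage on states generated by a separate policy comes from policy search [13, 14]. Sharing a bandit observation among nearby actions, through a kernel adapted to the exponential weights, comes from Bubeck, Lee and Eldan [15]. The bonus in our weight update follows Exp3.P [16]. To our knowledge, the one-sided scoring rule of Lemma 6 and the error recursion of Lemma 8 are new.

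## 2 Preliminaries

There are $K$ episodes of $H$ stages, and $T=HK$. The action set $\mathcal A$ is a known compact subset of $\mathbb R$, rescaled so that $\{0,1\}\subseteq\mathcal A\subseteq[0,1]$. We write $\vee$ for maximum and $\wedge$ for minimum.

In the model of [1, Section 2.1], a state matters only through its smallest feasible action, which we call the *floor*. At stage $h$ the learner sees the floor $a_h\in\mathcal A$ and chooses $y_h\in\mathcal A\cap[a_h,1]$. Given the past, the reward and next floor $(r_h,a_{h+1})\in[0,1]\times\mathcal A$ have an unknown law that depends only on $h$ and $y_h$. An adversary chooses the first floor $a_1^k$ of episode $k$, knowing the earlier episodes.

The Bellman equations are
$$Q_h^*(y)=\mathbb E\big[r_h+V_{h+1}^*(a_{h+1})\mid y_h=y\big],\qquad V_h^*(a)=\sup_{y\in\mathcal A,\ y\ge a}Q_h^*(y),\qquad V^*_{H+1}=0.$$
The regret is
$$\operatorname{Regret}(K)=\mathbb E\sum_{k=1}^K\Big(V_1^*(a_1^k)-\sum_{h=1}^H r_h^k\Big).$$

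### 2.1 Structure

We keep the structural assumptions of [1], weakening pathwise monotonicity to monotonicity in distribution.

- **(A1)** The law of $a_{h+1}$ is stochastically nondecreasing in $y_h$.
- **(A2)** Each $Q_h^*$ is concave on $\mathcal A$ and attains its maximum at some point $s_h^*$.

A *base-stock policy* with levels $w_1,\dots,w_H$ plays $a_h\vee w_h$ at stage $h$. By (A2), $V_h^*(a)=Q_h^*(a\vee s_h^*)$, so the levels $s_h^*$ are optimal.

### 2.2 Feedback

Besides the floors it visits, the learner observes one number $Y\in[0,1]$ at the end of each episode. The conditional mean of $Y$, given everything before it, is $H^{-1}\sum_h r_h$.

Under *bandit feedback* the learner sees its own rewards and can take $Y$ to be their average. Under *one-bit feedback*, $Y$ is a Bernoulli variable. Nothing is observed about actions that were not played.

## 3 Algorithms

For each stage, LFB keeps a lower level $\ell_h$ and a distribution $p_h$ over levels. These define two policies. The *lower policy* uses the levels $\ell_h$. The *working policy* uses the levels $\ell_h\vee W_h$, where $W_h$ is the larger of two independent draws from $p_h$.

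**Parameters.** Let
$$m=\lceil 6+5\log_2K\rceil,\qquad \iota=\ln(6T^2),\qquad \alpha=\frac1{2H^2},\qquad B=\sqrt{\frac{K\iota}{\alpha}}=H\sqrt{2K\iota},$$
$$\eta=\frac{B}{mK},\qquad \gamma=8m\eta,\qquad C=400HmB.$$
Note that $\gamma\ge1/K$. We assume $\gamma\le1/24$. Otherwise $K<192B$, and every algorithm has regret at most $192HB$, which is within the bound of Theorem 1.

**Grid.** Split $[0,1]$ into $K$ closed cells of length $1/K$. From each cell that meets $\mathcal A$, take the smallest and the largest action. These points form the grid $\mathcal G=\{0=t_1<\dots<t_N=1\}$, with $N\le 2K$. The *test points* of $t_i$ are
$$\operatorname{Test}(t_i)=\big\{t_j:\ j=2^d\lceil i/2^d\rceil\le N\text{ for some integer }d\ge0\big\}.$$
There are at most $m$ of them, and none is below $t_i$.

**Cut points.** Let $p$ be a distribution on $\mathcal G$ with $p(0),p(1)\ge\gamma$, and let $W$ be the larger of two independent draws from $p$. Put
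$$P(t)=p([0,t)),\qquad P^+(t)=p([0,t]),$$
$$\Psi(t)=\Pr(W\ge t)=1-P(t)^2,\qquad \Psi^+(t)=\Pr(W>t).$$
Given $x\in\mathcal A$, start from $c_0=x$ and $\Phi_0=0$. If $c_i<1$, let $c_{i+1}$ be the smallest grid point $s>c_i$ such that
$$\text{(i)}\ \ P(s)P^+(s)(s-c_i)>\Phi_i\qquad\text{or}\qquad\text{(ii)}\ \ \Psi^+(s)\le\tfrac12\Psi^+(c_i).$$
The point $s=1$ always satisfies (ii). If $c_i=1$, let $c_{i+1}=1$. In both cases set
$$\Phi_{i+1}=\Phi_i+P(c_{i+1})^2(c_{i+1}-c_i).$$

**Credit.** For grid points $t>0$ and $s$, let $\lambda(t,s)=0$ if $s<t$, and
$$\lambda(t,s)=\frac1{\Psi(t)}\left(1+\frac{P(t)^2}{P(s)P^+(s)}\right)\quad\text{if }s\ge t.$$

> **Algorithm 1: Learning from Below (LFB)**
>
> Initialize $\ell_h\leftarrow0$ and $U_h(s),D_h(s)\leftarrow0$ for all $h\in[H]$ and $s\in\mathcal G$.
>
> For $k=1,\dots,K$:
>
> 1. For every $h$, let $\tilde p_h(s)\propto e^{\eta U_h(s)}$ and $p_h(s)=(1-2\gamma)\tilde p_h(s)+\gamma\mathbf 1\{s\in\{0,1\}\}$.
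> 2. Receive $a_1^k$. Independently for every $h$, let $W_h$ be the larger of two draws from $p_h$.
> 3. With probability $1-1/H$, follow the working policy for the whole episode and make no update.
> 4. Otherwise choose $h\in[H]$ uniformly. Follow the lower policy before stage $h$, and put $x=a_h\vee\ell_h$. Toss a fair coin to choose one of two experiments.
>    - *Weight experiment.* Compute $c_0,\dots,c_m$ and $\lambda$ from $(p_h,x)$. Choose $i\in[m]$ uniformly and let $Z\leftarrow\operatorname{Compare}(c_{i-1},c_i)$. For every $s\in\mathcal G$, add $m\lambda(c_i,s)Z+64\eta m\sum_{j=1}^m\lambda(c_j,s)$ to $U_h(s)$.
>    - *Level experiment.* Choose each $t\in\operatorname{Test}(\ell_h)\setminus\{1\}$ with probability $1/m$, and $t=1$ with the remaining probability. Let $Z\leftarrow\operatorname{Compare}(x\vee t,1)$ and add $mZ/\alpha$ to $D_h(t)$. If $D_h(t)>2C$, move $\ell_h$ to the first grid point above $t$.

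> **Algorithm 2: $\operatorname{Compare}(c,c')$, called at stage $h$ with $x\le c\le c'$**
>
> 1. Draw a uniform sign $\xi\in\{-1,1\}$.
> 2. If $W_h\le c$, play $x$. Otherwise play $W_h\wedge c'$ when $\xi=1$, and $c$ when $\xi=-1$.
> 3. Follow the working policy after stage $h$, and observe $Y$.
> 4. Return $Z=2\xi\,\mathbf 1\{W_h>c\}\,Y$.

**Main Idea of Algorithm 1.** HQL stays above the optimal levels, because high actions reveal the most. Without side observations, it is useful to stay below them, because low floors leave the most actions available. The error of a base-stock policy is largest at low floors. A working policy that does well on the floors of the lower policy therefore also does well on those of the optimal policy.

Weight experiments train the working policy. They score a level using only actions below it, where later mistakes can only raise the score of the best level. Level experiments raise $\ell_h$ when it is safe to do so, which keeps training cheap. An experiment always ends with the working policy, so the mistakes of the lower policy never bias a comparison.

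## 4 Main Results

**Theorem 1.** *Under (A1) and (A2), with bandit or one-bit feedback, LFB satisfies*
$$\operatorname{Regret}(K)\le 3600\,m^3H^3\sqrt{2K\iota}+1=O\big(H^{5/2}\sqrt T\,\log^{7/2}(2T)\big).$$
*Given the grid, it uses $\tilde O(T+KN)$ arithmetic operations and stores $O(HN)$ numbers.*

The next theorem uses standard constructions to mark the limits of Theorem 1. It is proved in Appendix A.

**Theorem 2.**

1. *Let $K\ge H^2$. With one-bit feedback, every algorithm has regret at least $H^{3/2}\sqrt T/16$ on some instance satisfying (A1) and (A2).*
2. *If concavity in (A2) is weakened to unimodality, every algorithm with bandit feedback has regret $T$ on some instance with $\mathcal A=[0,1]$.*

The analysis of HQL uses concavity only through unimodality [1, Lemma 10]. Side observations are thus essential for unimodal values, but not for concave ones.

## 5 Overview of Proof

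In this section and Appendix B, rewards are divided by $H$, so all values lie in $[0,1]$. A superscript $k$ refers to the start of episode $k$, and we drop indices when they are clear. Proofs not given here are in Appendix B.

Let $F_h^k(y)$ be the expected reward from stage $h$ onward when $y$ is played at stage $h$ and the working policy is followed afterward. Define its errors
$$b_h^k(y)=Q_h^*(y)-F_h^k(y),\qquad e_h^k(a)=V_h^*(a)-\mathbb E F_h^k(a\vee\ell_h^k\vee W_h),\qquad e_{H+1}^k=0.$$
The Bellman equations give
$$b_h^k(y)=\mathbb E\big[e_{h+1}^k(a_{h+1})\mid y_h=y\big].\tag{1}$$

**Lemma 3 (monotone errors).** *The functions $b_h^k$ and $e_h^k$ are nonnegative and nonincreasing.*

So $F_h^k$ is a concave function plus a nondecreasing one. Up to scaling, every such sum can occur for a base-stock policy. For an example in the original reward units, let $\varphi,\psi:[0,1]\to[0,1]$ be nondecreasing and concave, respectively. Take $H=2$, $a_2=\varphi(y_1)$, $r_1=(\varphi+\psi)(y_1)/2$ and $r_2=(1-y_2)/2$. Then $Q_1^*=(1+\psi)/2$ is concave, while using level $1$ at the second stage gives $F_1=(\varphi+\psi)/2$.

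We first replace $s_h^*$ by a grid point. Let $\delta=2/K$.

**Lemma 4.** *For each $h$ there is $s_h\in\mathcal G$ such that $q_h=Q_h^*\wedge Q_h^*(s_h)$ is concave, is maximized at $s_h$, and satisfies $Q_h^*-\delta\le q_h\le Q_h^*$.*

The loss from playing too low is measured by
$$\Delta_h(y)=q_h(y\vee s_h)-q_h(y).$$
This function is nonnegative, nonincreasing, and zero for $y\ge s_h$. If $\ell_h\le s_h$ and $x=a\vee\ell_h$, then $x\vee s_h=a\vee s_h$. Since $V_h^*(a)\le q_h(a\vee s_h)+\delta$, it follows that
$$V_h^*(a)-Q_h^*(x)\le\Delta_h(x)+\delta.\tag{2}$$

Next consider Algorithm 2. The rewards before stage $h$ are independent of $\xi$, so they cancel in expectation. Conditionally on the play before stage $h$ and on $(c,c')$, the mean of $Z$ is therefore
$$I(c,c')=\mathbb E\big[\mathbf 1\{W>c\}\big(F(W\wedge c')-F(c)\big)\big].\tag{3}$$
In particular, $I(c,1)=\mathbb EF(c\vee W)-F(c)$.

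**Lemma 5.** *The cut points satisfy $c_m=1$, and $\Psi^+(c_{i-1})\le2\Psi(c_i)$ for all $i\in[m]$.*

In a weight experiment, $\hat g(s)=m\lambda(c_i,s)Z$ is an unbiased estimate of the *score*
$$g(s)=\sum_{i=1}^m\lambda(c_i,s)\,I(c_{i-1},c_i).$$
Write $v(s)=\sum_{i=1}^m\lambda(c_i,s)$ and $\langle p,f\rangle=\sum_sp(s)f(s)$.

**Lemma 6 (one-sided scores).** *For every $x\in\mathcal A$:*

1. $\langle p,g\rangle=I(x,1)$ *and* $\langle p,v\rangle=m$.
2. $g(s_h)\ge\Delta_h(x)-4m\delta$.
3. *For every $s\in\mathcal G$,*
$$|g(s)|\le4m,\qquad |\hat g(s)|\le 4m/\gamma,\qquad v(s)\le2m/\gamma,\qquad \mathbb E\,\hat g(s)^2\le16m\,v(s).$$

The average score is exactly what the working policy gains over playing $x$. Up to the grid error, the score of $s_h$ is at least what the optimal action gains under $Q_h^*$. Neither statement contains a term for later mistakes, and this is what prevents exponential growth in $H$.

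Let $\nu_h^k$ be the law of the stage-$h$ floor when the lower policy of episode $k$ starts from $a_1^k$. With $a\sim\nu_h^k$, define
$$G_h^k=\mathbb E\,e_h^k(a),\qquad L_h^k=\mathbb E\,\Delta_h(a\vee\ell_h^k),\qquad J_h^k(t)=\mathbb E\,I_h^k(a\vee t,1)\quad(t\ge\ell_h^k),$$
and put $G_{H+1}^k=0$. These quantities are determined by the earlier episodes and $a_1^k$. By (1),
$$\mathbb E_{a\sim\nu_h^k}\,b_h^k(a\vee\ell_h^k)=G_{h+1}^k.\tag{4}$$

**Lemma 7.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which, for all $h\in[H]$, $k\in[K]$ and $t\in\mathcal G\setminus\{1\}$,*
$$\sum_{j\le k}\big(L_h^j-J_h^j(\ell_h^j)\big)\le393\,mB,\tag{5}$$
$$\Big|D_h^{k+1}(t)-\sum_{j\le k:\ t\in\operatorname{Test}(\ell_h^j)}J_h^j(t)\Big|\le2mB.\tag{6}$$

The next lemma joins the two parts of the algorithm. Valid lower levels make the working policy accurate, and an accurate working policy keeps the lower levels valid.

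**Lemma 8.** *On $\mathcal E$, we have $\ell_h^k\le s_h$ and $\sum_{j\le k}G_h^j\le C$ for all $h\in[H]$ and $k\in[K]$.*

*Proof.* Initially $\ell_h^1=0\le s_h$. Suppose that $\ell_h^j\le s_h$ for all $h$ and all $j\le k$. In such an episode, with $x=a\vee\ell_h$,
$$e_h(a)=\big[V_h^*(a)-Q_h^*(x)\big]+b_h(x)-I(x,1).$$
Averaging over $a$ and using (2) and (4) gives
$$G_h^j\le G_{h+1}^j+L_h^j-J_h^j(\ell_h^j)+\delta.$$
By (5) and $K\delta=2$,
$$\sum_{j\le k}G_h^j\le\sum_{j\le k}G_{h+1}^j+400mB.$$
Backward induction on $h$ now gives $\sum_{j\le k}G_h^j\le C$.

It remains to show that $\ell_h^{k+1}\le s_h$. Let $t$ be a grid point with $s_h\le t<1$, and put $c=a\vee t\ge x$. The function $q_h$ is nonincreasing above $c$. By Lemmas 3 and 4, in every episode $j\le k$,
$$F(c\vee W)-F(c)\le Q_h^*(c\vee W)-Q_h^*(c)+b_h(c)\le\delta+b_h(x).$$
Hence $J_h^j(t)\le\delta+G_{h+1}^j$, and (6) gives
$$D_h^{k+1}(t)\le 2+C+2mB\le2C.$$
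Also $D_h(1)$ is always zero. So no point $t\ge s_h$ triggers an update of $\ell_h$ in episode $k$. $\square$

**Lemma 9.** *On $\mathcal E$, $\sum_{k\le K}L_h^k\le8m^2C+1$ for every $h$.*

**Proof of Theorem 1.** Condition on the history before episode $k$ and on $a_1^k$, and suppose that all lower levels satisfy $\ell_h^k\le s_h$. An episode without an experiment has expected regret $G_1^k$.

In an experiment at stage $h$, the action $y$ lies between $x$ and $x\vee W_h$. Concavity gives $Q_h^*(y)\ge Q_h^*(x)\wedge Q_h^*(x\vee W_h)$, and Lemma 3 gives $b_h(y)\le b_h(x)$. Therefore
$$V_h^*(a)-F_h(y)\le\big[V_h^*(a)-Q_h^*(x)\big]+\big[V_h^*(a)-Q_h^*(x\vee W_h)\big]+b_h(x).$$
The expectation of the right side is at most $L_h^k+\delta+G_h^k+G_{h+1}^k$. Telescoping the Bellman equations, each earlier stage $j$ adds $\mathbb E[V_j^*(a_j)-Q_j^*(a_j\vee\ell_j)]\le L_j^k+\delta$ to the regret.

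Each stage is selected for an experiment with probability $1/H^2$. The conditional regret of episode $k$ is thus at most
$$G_1^k+\frac1H\sum_{h=1}^H(L_h^k+\delta)+\frac1{H^2}\sum_{h=1}^H\big(G_h^k+G_{h+1}^k\big).$$
On $\mathcal E$, Lemmas 8 and 9 bound the sum over $k$ by
$$C+(8m^2C+3)+2C\le9m^2C.$$
Multiplying by $H$ restores the original units. The complement of $\mathcal E$ contributes at most $T\cdot(1/T)=1$. The total is $9m^2HC+1$, which is the stated bound.

At most one distribution $p_h$ changes per episode. Its update and its cumulative sums take $O(mN)$ operations, and each draw takes $O(\log N)$. This gives the time and space bounds. $\square$

## 6 Example Applications: Inventory Control with Unknown Dynamics

The following standard induction gives a convenient sufficient condition.

**Lemma 10.** *Let $\mathcal A=[0,1]$. Suppose that the mean reward is continuous and concave in $y_h$. Suppose also that $a_{h+1}=f_h(y_h,\omega_h)$, where the $\omega_h$ are independent and each $f_h(\cdot,\omega)$ is continuous, convex and nondecreasing. Then (A1) and (A2) hold.*

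*Proof.* (A1) is immediate. Suppose that $V_{h+1}^*$ is continuous, concave and nonincreasing, as $V^*_{H+1}=0$ is. Then $V_{h+1}^*(f_h(\cdot,\omega))$ is continuous and concave, and so is $Q_h^*$. It follows that $V_h^*(a)=Q_h^*(a\vee s_h^*)$ is again continuous, concave and nonincreasing. $\square$

**Stock-dependent demand.** Suppose that displaying $y$ units creates demand $d_h(y,\omega_h)\ge0$. Assume that this unknown function is continuous and concave in $y$, and that $y-d_h(y,\omega_h)$ is nondecreasing. Sales $y\wedge d_h$ are then concave, and leftovers $(y-d_h)^+$ are convex and nondecreasing. With linear revenue and holding costs, rescaled so that rewards lie in $[0,1]$, Lemma 10 applies. Sales at one stock level do not determine sales at a lower one, so HQL cannot be run. LFB has regret $\tilde O(H^{5/2}\sqrt T)$ against the optimal policy.

**Spoilage and unknown costs.** The same conclusion holds if only a random fraction of the leftovers survives, and if the holding cost is an unknown continuous, convex, nondecreasing function. The retailer needs to see only its stock on hand and its total profit for the season.

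## 7 Conclusion

Monotone transitions and concave optimal values are enough for $\tilde O(H^{5/2}\sqrt T)$ regret, whatever the numbers of states and actions. No side observations are required.

We have not determined the optimal power of $H$. With one-bit feedback, the minimax regret lies between $H^{3/2}\sqrt T$ and $H^{5/2}\sqrt T$ up to logarithms, for $K\ge H^2$. We do not know whether one-sided feedback allows a smaller power of $H$ than bandit feedback, or whether (A1) can be dropped. The constants are not optimized, and we have not tested the algorithm numerically.

# Appendices

## A Proof for Lower Bounds (Theorem 2)

*Part 1.* We use Assouad's hypercube argument. Let $\mathcal A=\{0,1\}$, let every floor be $0$, and put $\varepsilon=H/(4\sqrt K)\le1/4$. For $\theta\in\{0,1\}^H$, let
$$r_h(y)=\tfrac12+\varepsilon\big(\mathbf 1\{y=\theta_h\}-\tfrac12\big).$$
Both (A1) and (A2) hold.

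For any sequence of actions, the mean of $Y$ lies in $[1/4,3/4]$, and flipping one coordinate of $\theta$ changes it by $\varepsilon/H$. By the chain rule, the KL divergence between the two resulting laws of the learner's history is at most
$$K\cdot\tfrac{16}3(\varepsilon/H)^2=\tfrac13.$$
By Pinsker's inequality, their total variation distance is below $1/2$. For uniform $\theta$, each action $y_h^k$ therefore differs from $\theta_h$ with probability at least $1/4$. The average regret is at least $\varepsilon HK/4=H^{3/2}\sqrt T/16$.

*Part 2.* Let every floor be $0$, and let $r_h(y)=\mathbf 1\{y=\theta\}$ for some $\theta\in[0,1]$. Then (A1) holds and each $Q_h^*$ is unimodal. Run the algorithm with all rewards equal to zero. The laws of its $T$ actions have only countably many atoms, so some $\theta$ is almost surely never played. On the instance with this $\theta$, the algorithm earns $0$ and the optimal policy earns $T$. $\square$

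## B Missing Proofs for LFB

**Proof of Lemma 3.** We use backward induction from $e_{H+1}=0$. If $e_{h+1}$ is nonnegative and nonincreasing, then so is $b_h$, by (1) and (A1). With $w=\ell_h\vee W_h$,
$$e_h(a)=\mathbb E\big[Q_h^*(a\vee s_h^*)-Q_h^*(a\vee w)\big]+\mathbb E\,b_h(a\vee w).$$
The second term is nonnegative and nonincreasing in $a$.

For fixed $w$, the difference in the first term is nonnegative. It is constant for $a\le w\wedge s_h^*$ and zero for $a\ge w\vee s_h^*$. In between, it equals $Q_h^*(s_h^*)-Q_h^*(a)$ if $w\le s_h^*$, and $Q_h^*(a)-Q_h^*(w)$ if $w\ge s_h^*$. By (A2), each expression is nonincreasing on its range. $\square$

**Proof of Lemma 4.** Take a cell containing $s_h^*$. Let $s_h$ be its largest action if $s_h^*\le1/2$, and its smallest action otherwise. Then $s_h$ is within $1/K$ of $s_h^*$. It lies between $s_h^*$ and an endpoint of $[0,1]$ whose distance from $s_h^*$ is at least $1/2$. Since $Q_h^*$ is concave with values in $[0,1]$, we get $Q_h^*(s_h)\ge Q_h^*(s_h^*)-2/K$. The claims follow, because the minimum of a concave function and a constant is concave. $\square$

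**Proof of Lemma 5.** We first prove the inequality. It is trivial if $c_{i-1}=1$. Otherwise, if no grid point lies strictly between $c_{i-1}$ and $c_i$, then $\Psi(c_i)=\Psi^+(c_{i-1})$. If there are such points, the last one, $s$, fails (ii), so $\Psi(c_i)=\Psi^+(s)>\Psi^+(c_{i-1})/2$.

Now we count the steps needed to reach $1$. For $c<1$ we have $\Psi^+(c)\ge p(1)\ge\gamma$. So at most $1+\log_2(1/\gamma)$ of these steps satisfy (ii).

For the other steps, consider the potential $\Phi_iP^+(c_i)$. It is nondecreasing in $i$ and at most $1$. If $s=c_{i+1}$ satisfies (i), then
$$\Phi_{i+1}P^+(s)=\Phi_iP^+(s)+P(s)\cdot P(s)P^+(s)(s-c_i)\ge\Phi_i\big(P^+(s)+P(s)\big)\ge2\Phi_iP^+(c_i).$$
So each such step at least doubles the potential.

Each closed cell contains at most two grid points, so any five distinct grid points span a distance of at least $1/K$. Also $P(t)\ge\gamma$ for $t>0$. If five steps are taken, the potential is therefore at least $\gamma^3/K$ after the fifth. The total number of steps is at most
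$$5+\log_2(K/\gamma^3)+1+\log_2(1/\gamma)\le6+5\log_2K\le m.\qquad\square$$

**Proof of Lemma 6.** *Part 1.* Since $p(s)=P^+(s)-P(s)$, for every grid point $t>0$,
$$\sum_{s\ge t}\frac{p(s)}{P(s)P^+(s)}=\sum_{s\ge t}\Big(\frac1{P(s)}-\frac1{P^+(s)}\Big)=\frac1{P(t)}-1.$$
Hence
$$\sum_sp(s)\lambda(t,s)=\frac{1-P(t)+P(t)-P(t)^2}{1-P(t)^2}=1.$$
This identity is the reason for taking the larger of two draws. It gives $\langle p,v\rangle=m$ and $\langle p,g\rangle=\sum_iI(c_{i-1},c_i)$.

With $W'=x\vee W$, equation (3) can be written as
$$I(c_{i-1},c_i)=\mathbb E\big[F(W'\wedge c_i)-F(W'\wedge c_{i-1})\big].$$
Since $c_0=x$ and $c_m=1$, the sum telescopes to $I(x,1)$.

*Part 2.* Write $s=s_h$ and $q=q_h$. If $s\le x$, then $g(s)=0=\Delta_h(x)$. Assume $s>x$, and let $j\le m$ be the largest index with $c_j\le s$.

For actions $y\le y'$, Lemmas 3 and 4 give
$$F(y')-F(y)\ge Q_h^*(y')-Q_h^*(y)\ge q(y')-q(y)-\delta.$$
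For $i\le j$, put $d_i=q(c_i)-q(c_{i-1})$. Since $q$ is nondecreasing up to $s$, equation (3) and Lemma 5 give
$$I(c_{i-1},c_i)\ge\Psi(c_i)d_i-\Psi^+(c_{i-1})\delta\ge\Psi(c_i)(d_i-2\delta).$$
We also have $\lambda(c_i,s)\Psi(c_i)\le2$, because $P(c_i)^2\le P(s)P^+(s)$. Therefore
$$g(s)\ge q(c_j)-q(x)+\frac1{P(s)P^+(s)}\sum_{i=1}^jP(c_i)^2d_i-4m\delta.\tag{7}$$
If $c_j=s$, the claim follows because every $d_i\ge0$.

Otherwise $c_j<s<c_{j+1}$, so $s$ fails (i). That is, $\Phi_j\ge P(s)P^+(s)(s-c_j)$. Let
$$\sigma=\frac{q(s)-q(c_j)}{s-c_j}\ge0.$$
By concavity, $d_i\ge\sigma(c_i-c_{i-1})$ for $i\le j$. Thus
$$\sum_{i=1}^jP(c_i)^2d_i\ge\sigma\Phi_j\ge P(s)P^+(s)\big(q(s)-q(c_j)\big).$$
Substituting in (7) gives $g(s)\ge q(s)-q(x)-4m\delta$, as claimed.

*Part 3.* We have $\lambda(c_i,s)\le2/\Psi(c_i)\le2/\gamma$ and $|Z|\le2$. By Lemma 5, $|I(c_{i-1},c_i)|\le\Psi^+(c_{i-1})\le2\Psi(c_i)$. These facts give the first three bounds. Finally, $\mathbb E[Z^2\mid i]\le4\Psi^+(c_{i-1})\le8\Psi(c_i)$, so
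$$\mathbb E\,\hat g(s)^2\le m\sum_{i=1}^m\lambda(c_i,s)^2\cdot8\Psi(c_i)\le16m\,v(s).\qquad\square$$

**Proof of Lemma 7.** We use the inequality $e^z\le1+z+z^2$ for $z\le1$. We also use Ville's inequality: a nonnegative supermartingale that starts at $M_0$ ever reaches $u$ with probability at most $M_0/u$.

Fix $h$. Let $\mathbb E_k$ denote expectation given the earlier episodes and $a_1^k$. Each of the two experiments at stage $h$ has conditional probability $\alpha$, and in either one the floor has law $\nu_h^k$.

*Inequality (5).* Condition further on a weight experiment at stage $h$ and on $x$. Put
$$\beta(s)=64\eta m\,v(s),\qquad z(s)=\eta\big(\hat g(s)+\beta(s)-\hat g(s_h)-\beta(s_h)\big).$$
The update rule gives
$$\frac{\tilde p^k(s_h)}{\tilde p^{k+1}(s_h)}=\sum_s\tilde p^k(s)e^{z(s)}.$$

By Lemma 6, $\eta|\hat g|\le1/2$ and $0\le\eta\beta\le2\gamma\le1/12$. The numbers $\hat g(s)$ and $\hat g(s_h)$ are nonnegative multiples of the same $Z$, so $z(s)\le1$. Moreover,
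$$z(s)^2\le3\eta^2\big(\hat g(s)^2+\beta(s)^2+\hat g(s_h)^2+\beta(s_h)^2\big),$$
and for every $s$,
$$3\eta^2\big(\mathbb E\hat g(s)^2+\beta(s)^2\big)\le\tfrac34\eta\beta(s)+\tfrac14\eta\beta(s)=\eta\beta(s).$$
The terms in $\beta(s_h)$ cancel between $\mathbb Ez$ and this bound on $\mathbb Ez^2$. Hence
$$\mathbb E\sum_s\tilde p(s)e^{z(s)}\le1+\eta\big(\langle\tilde p,g\rangle-g(s_h)\big)+2\eta\langle\tilde p,\beta\rangle.$$

Since $\tilde p\le2p$, we have $\langle\tilde p,\beta\rangle\le128\eta m^2$. Since $\|\tilde p-p\|_1\le4\gamma$, we have
$$\langle\tilde p,g\rangle\le\langle p,g\rangle+16m\gamma=\langle p,g\rangle+128\eta m^2.$$
Now apply parts 1 and 2 of Lemma 6 and average over the floor. The ratio equals $1$ when there is no weight experiment at stage $h$, so
$$\mathbb E_k\frac{\tilde p^k(s_h)}{\tilde p^{k+1}(s_h)}\le1-\alpha\eta R_k\le e^{-\alpha\eta R_k},\qquad R_k=L_h^k-J_h^k(\ell_h^k)-4m\delta-384\eta m^2.$$

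Thus $\exp(\alpha\eta\sum_{j\le k}R_j)/\tilde p^{k+1}(s_h)$ is a nonnegative supermartingale starting at $N$. Except with probability $Ne^{-\iota}$, it stays below $e^\iota$. Since $\tilde p^{k+1}(s_h)\le1$, we then have $\sum_{j\le k}R_j\le\iota/(\alpha\eta)=mB$ for all $k$. The left side of (5) is then at most
$$mB+8m+384mB\le393mB.$$

*Inequality (6).* Fix $t\ne1$, and let $X_k$ be the increment of $D_h(t)$ in episode $k$. By (3),
$$\mathbb E_kX_k=\mathbf 1\{t\in\operatorname{Test}(\ell_h^k)\}J_h^k(t),\qquad|X_k|\le2m/\alpha,\qquad\mathbb E_kX_k^2\le4m/\alpha.$$
With $\theta=\alpha\eta$ we have $|\theta X_k|\le1$. Hence
$$\mathbb E_ke^{\pm\theta(X_k-\mathbb E_kX_k)}\le e^{4m\theta^2/\alpha}.$$
By Ville's inequality, except with probability $2e^{-\iota}$, the left side of (6) is at most
$$\iota/\theta+4m\theta K/\alpha=mB+4B\le2mB$$
for all $k$.

A union bound over $h$ and $t$ gives total failure probability at most $3HNe^{-\iota}\le1/T$. $\square$

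**Proof of Lemma 9.** Work on $\mathcal E$ and fix $h$. We first bound the loss attached to one test point. Let $t<s_h$ be a grid point, and consider an episode with $t\in\operatorname{Test}(\ell_h^k)$. Put $x=a\vee\ell_h^k$ and $c=a\vee t$. We claim that
$$F(c\vee W)-F(c)\ge F(x\vee W)-Q_h^*(c)-\delta.\tag{8}$$

If $W>c$, then $c\vee W=x\vee W$, and (8) follows from $F\le Q_h^*$. If $W\le c$, the left side is zero, and there are two cases.

- If $c\le s_h$, then $F(x\vee W)\le q_h(x\vee W)+\delta\le q_h(c)+\delta\le Q_h^*(c)+\delta$.
- If $c>s_h$, then $c=a=x=x\vee W$, and again $F\le Q_h^*$ suffices.

This proves (8). We also have $V_h^*(a)\ge q_h(c\vee s_h)$, so $V_h^*(a)-Q_h^*(c)\ge\Delta_h(c)-\delta$. Averaging (8) gives
$$J_h^k(t)\ge\mathbb E_{a\sim\nu_h^k}\Delta_h(a\vee t)-G_h^k-2\delta.$$

Once $D_h(t)$ exceeds $2C$, the point $t$ is never tested again. So $D_h(t)\le2C+2m/\alpha=2C+4mH^2$ at all times. By (6), Lemma 8 and $B\ge H$,
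$$\sum_{k:\ t\in\operatorname{Test}(\ell_h^k)}\mathbb E_{a\sim\nu_h^k}\Delta_h(a\vee t)\le2C+4mH^2+2mB+C+4\le4C.\tag{9}$$

It remains to cover the possible lower levels by few test points. Since $\Delta_h$ is nonincreasing, $\Delta_h(a\vee t)=\Delta_h(a)\wedge\Delta_h(t)$. Episodes with $\Delta_h(\ell_h^k)\le1/K$ therefore contribute at most $1$ to $\sum_kL_h^k$.

Every grid point with $\Delta_h>1/K$ belongs to one of the classes
$$\{t\in\mathcal G:\ 2^{-j}<\Delta_h(t)\le2^{1-j}\},\qquad j=1,\dots,\lceil\log_2K\rceil.$$
Each class lies strictly below $s_h$, and its indices form an interval. This interval is a disjoint union of dyadic blocks $\{(n-1)2^d+1,\dots,n2^d\}$, with at most two of each size. So each class has at most $2(1+\log_2N)\le m$ blocks, and there are at most $m^2$ blocks in all.

While $\ell_h^k$ lies in a given block, the last point $t$ of that block belongs to $\operatorname{Test}(\ell_h^k)$. Since both points are in the same class, $\Delta_h(a\vee\ell_h^k)\le2\Delta_h(a\vee t)$ for every $a$. By (9), the block contributes at most $8C$ to $\sum_kL_h^k$. Summing over the blocks proves the lemma. $\square$
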